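# Gene order phylogenies from logarithmically many genes: a proof without distance estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adkins, Fakcharoenphol and Rao showed that a phylogeny on $n$ taxa can be reconstructed in polynomial time from the orders of $N=O(\log n)$ genes evolving by random inversions, provided its edges are shorter than a fixed threshold. They estimate distances between learned ancestral genomes and pass the estimates to the forest-merging algorithm of Mihaescu, Hill and Rao.

We give a short, self-contained proof that needs neither distance estimates nor that algorithm. We first group the copies of each adjacency by repeatedly deleting the links of an auxiliary graph that lie in few triangles. The tree can then be read off one cherry at a time. Every probability estimate is a union bound. If edge lengths are at least a constant $f$, then $50f^{-1}\ln n$ genes suffice for all large $n$.

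**Keywords:** phylogeny, gene order, inversions, sample complexity

## 1 Introduction

An inversion cuts a chromosome in two places and gives the genes at the cuts new neighbors. Two species in which the same genes are neighbors have often inherited this feature from a common ancestor. If that were always so, their phylogeny would be easy to find. But $O(\log n)$ genes admit only $O(\log^2 n)$ pairs of neighbors, so in a tree with $n$ leaves the same pairs arise over and over.

Adkins, Fakcharoenphol and Rao [1] showed that logarithmically many genes suffice nevertheless. In this paper we prove their theorem by a simpler route.

### 1.1 Background

A *genome* is a signed circular ordering of $N$ genes, taken up to rotation and reversal. Each gene has two *ends*, and an *adjacency* is an unordered pair of ends. We identify a genome with the set of its $N$ pairs of touching ends, so every end lies in exactly one of its adjacencies. A *random inversion* chooses two distinct adjacencies uniformly, *cuts* them, and reverses one of the two resulting arcs. This *creates* two new adjacencies.

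We use the Nadeau–Taylor inversion model as in [1]. There is a rooted binary tree $T$ with $n\ge4$ leaves and an arbitrary genome at the root. Each edge $uv$ has a length $D(u,v)$. The genome $G_v$ of a child is obtained from the genome $G_u$ of its parent by $D(u,v)N$ independent random inversions. Given the genomes at the leaves, we seek the unrooted topology of $T$.

**Theorem 1.** *Let $\tau=1/1000$. There is a deterministic algorithm, running in time polynomial in $n$ and $N$, with the following property. For every $f\in(0,\tau]$ there is a constant $N_0(f)$ such that, if all edge lengths lie in $[f,\tau]$ and $N\ge N_0(f)$, the algorithm returns the topology of $T$ with probability at least*
$$1-8n^2e^{-fN/10}.$$
*In particular, $\max\{N_0(f),\lceil 50f^{-1}\ln n\rceil\}=O(\log n)$ genes give failure probability at most $8/n^3$.*

The threshold in [1] is an unspecified small constant, and the dependence on $f$ is reported there as inverse quadratic. Here the coefficient of $\ln n$ is inverse linear. The algorithm does not need to know $f$.

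### 1.2 Our Approach

Suppose we knew which copies of each adjacency have a common origin. Consider the adjacencies that a set $S$ of leaves shares by descent with the other leaves. If an edge separates $S$ from the rest, they all belong to one ancestral genome, so no two use the same gene end. If $S$ consists of two subtrees attached at different vertices, they come from two different genomes, and many ends are used twice. This gives a test for whether two subtrees are siblings.

We therefore group the copies before building any part of the tree. The rule is to identify two copies when many other pairs of copies can be identified along with them. An extremal argument shows that the rule never jumps across a long stretch of the tree. It may jump across short gaps, but filling in all short gaps adds few adjacencies to any ancestor. In the other direction, the rule makes every identification that recursive majority on the true tree would make.

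The proof in [1] uses a logarithmic distance estimator, concentration bounds from negative dependence and martingales, and cancellation of the learning noise in the four point method. It also imports the analysis in [6] of a growing forest, whose trees must stay disjoint and whose learned sequences can be dependent. None of these steps is needed here. Our probability estimates concern only fixed vertices and subtrees of $T$, and never an object chosen by the algorithm.

### 1.3 Related work

For independent two-state characters, Mossel [7] used recursive majority to reconstruct balanced trees from sequences of logarithmic length. Daskalakis, Mossel and Roch [4] treated general trees with discretized edge lengths, using a cherry-picking procedure that must detect and undo false cherries. Mihaescu, Hill and Rao [6] gave a faster algorithm that merges the trees of a forest. The only proof of the gene order theorem known to us is the one in [1], which builds on [6]. We take the three-out-of-four majority rule from [1], although we use it only in the analysis. The one-step probabilities of cutting and creating an adjacency appear there and in Wang and Warnow [10].

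Our second stage is an error-tolerant form of the method of Mossel and Steel [8] for the random cluster model. In that model characters are independent and no state arises twice, so a character with two repeated states certifies a quartet. Their survey [9] discusses gene order as a motivation. The main new ingredient here is the first stage, which makes such a method usable when states recur throughout the tree.

Deleting links that lie in few triangles is a variant of the computation of Cohen's trusses [3]; see also [2]. Choosing a subtree with a deepest top, as in Lemma 2, is the familiar argument that intersection graphs of subtrees have simplicial vertices; see Gavril [5] for these graphs. The count in Section 4.2 is a Peierls-type argument of the kind used in percolation.

## 2 Framework and Gene Order Data

We describe the algorithm, state three probability estimates, and deduce Theorem 1. The estimates are proved in Sections 3 and 4.

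### 2.1 The framework

A *class* consists of an adjacency, called its *label*, and a nonempty set of leaves whose genomes contain that adjacency. Two classes *meet* if they share a leaf. Initially there is one single-leaf class for each leaf and each adjacency in its genome.

**Stage 1: group the copies.** Repeat the following round until it changes nothing.

1. Form a graph whose *nodes* are the ordered pairs $\alpha=(\alpha_1,\alpha_2)$ of classes with the same label, allowing $\alpha_1=\alpha_2$. Give $\alpha$ that label. Join distinct nodes $\alpha,\beta$ by a *link* if $\alpha_1$ meets $\beta_1$ and $\alpha_2$ meets $\beta_2$.
2. While there is a link whose two nodes have fewer than $N/2$ distinct labels among their common neighbors, delete it.
3. For every node $\alpha$ that still has a link, merge $\alpha_1$ with $\alpha_2$.

For a set $S$ of leaves, let $\partial S$ be the set of labels of the final classes that have leaves both inside and outside $S$. Let $\operatorname{conf}(S)$, the number of *conflicts*, be the number of gene ends lying in two or more members of $\partial S$.

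**Stage 2: build the tree.** Partition the leaves into singletons. While more than three parts remain, choose two whose union has the fewest conflicts, give them a common parent, and replace them by their union. Join the last three parts at one vertex.

There are at most $nN$ classes, and at most $n$ with any one label. So Stage 1 has at most $nN$ rounds, each on a graph with at most $n^2N$ nodes. Stage 2 evaluates $\operatorname{conf}$ at most $n^3$ times. The running time is thus a fixed polynomial in $n$ and $N$.

### 2.2 Lineages and Learned Adjacencies

The events we consider are unaffected by renaming or reorienting genes, so we may assume that the root genome is uniformly random. An inversion is undone by cutting the two adjacencies it created. The inversion chain is therefore symmetric, and we may generate the process from any vertex as root. We suppress the original root if it has degree two. From now on, internal vertices have degree three, and each edge carries between $fN$ and $N/500$ inversions.

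Put
$$K=\lceil 10/f\rceil,\qquad s=\lfloor fN/40\rfloor .$$
Throughout, $N$ is sufficiently large in terms of $f$ alone. Since $s!\ge(s/e)^s$, any constant $c$ depending only on $f$ then satisfies
$$c^s/s!\le e^{-fN}.\tag{1}$$
Two vertices are *far* if they are more than $K$ edges apart.

**Definition 1.** For an adjacency $x$, let $V_x=\{v:x\in G_v\}$. Let $\overline V_x$ be the smallest set of vertices that contains $V_x$ and contains every path of at most $K$ edges whose endpoints it contains. The connected components of $\overline V_x$ are the *lineages* of $x$. Put $H_v=\{x:v\in\overline V_x\}$.

Thus $G_v\subseteq H_v$, and vertices in different lineages of the same adjacency are far.

**Definition 2.** Deleting an edge $uv$ leaves a component $B$ containing $v$. We call $B$ a *branch hanging from $u$*, with *stem* $uv$. If $v$ is a leaf, put $M(B)=G_v$. Otherwise, the *children* of $B$ are the two branches inside it that hang from $v$. List the children of these children as $B_1,\dots,B_4$, except that a child consisting of one leaf is itself listed twice. The set $M(B)$ of *learned adjacencies* consists of those lying in at least three of $M(B_1),\dots,M(B_4)$.

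The three estimates say that genomes drift apart, that majority recovers most adjacencies, and that filling short gaps adds little.

**Theorem 2.** *Let $u\ne w$ be vertices. With probability at least $1-2e^{-fN}$, we have $|G_u\setminus G_w|\ge fN/2$ and, if $u,w$ are far, $|G_u\cap G_w|\le N/5$.*

**Theorem 3.** *Let $B$ hang from $u$, and condition on the genomes outside $B$. For every $X\subseteq G_u$,*
$$\Pr\big[\,|X\setminus M(B)|\ge |X|/5\,\big]\le e^{-|X|/5}.$$

**Theorem 4.** *For every vertex $v$, $\ \Pr\big[\,|H_v\setminus G_v|\ge3s\,\big]\le e^{-fN}$.*

**Lemma 1.** *With probability at least $1-8n^2e^{-fN/10}$, all of the following hold.*

- **(a)** *$|H_v\setminus G_v|<3s$ for every vertex $v$.*
- **(b)** *$|H_u\cap H_w|<N/4$ whenever $u,w$ are far.*
- **(c)** *$|G_u\setminus M(B)|<N/5$ whenever $B$ hangs from $u$.*
- **(d)** *Let $u\ne w$ be internal vertices. Let $A,A'$ and $B,B'$ be the branches hanging from $u$ and from $w$, respectively, that avoid the path between them. At least $fN/5$ gene ends lie in one adjacency of $M(A)\cap M(A')$ and in a different adjacency of $M(B)\cap M(B')$.*

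*Proof.* Apply Theorem 4 to all vertices, Theorem 2 to all pairs, and Theorem 3 with $X=G_u$ to all branches. There are fewer than $2n$ vertices and $4n$ branches, so the total failure probability is at most $(4n^2+6n)e^{-fN/10}$. This gives (a) and (c). It also gives (b), since $N/5+6s<N/4$.

For (d), condition on the genomes along the path, and suppose that $m=|G_u\setminus G_w|\ge fN/2$, as Theorem 2 provides. The sets $G_u\setminus G_w$ and $G_w\setminus G_u$ cover the same $2m$ ends and give each end different partners. Apply Theorem 3 to $A,A'$ with the first set and to $B,B'$ with the second. Except with probability $4e^{-fN/10}$, fewer than $4m/5$ adjacencies are missed in total. They cover fewer than $8m/5$ ends, leaving at least $2m/5\ge fN/5$ ends as required.

There are fewer than $n^2/2$ pairs of internal vertices, and $6n^2+6n\le8n^2$. ∎

### 2.3 Correctness of the algorithm

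We now assume (a)–(d). The rest of this section is deterministic.

**Lemma 2.** *Every class is contained in a single lineage of its label.*

*Proof.* This is true initially. Suppose it holds at the start of a round, and write $L(C)$ for the lineage containing a class $C$. Root $T$ anywhere, and let $t(C)$ be the *top* of $L(C)$, its vertex nearest the root. If two subtrees intersect, their tops are ancestors of a common vertex. Hence:

$(*)$ If $C$ meets $C'$ and $t(C)$ is at least as deep as $t(C')$, then $t(C)\in L(C')$.

Consider the graph left after step 2, with isolated nodes discarded. Call a node $\alpha$ *right* if $L(\alpha_1)=L(\alpha_2)$, and *wrong* otherwise. We must show that every node is right. If not, choose a wrong node $\alpha$ with $t(\alpha_1)$ as deep as possible.

The lineage of a right neighbor of $\alpha$ intersects both of the disjoint subtrees $L(\alpha_1)$ and $L(\alpha_2)$, so it contains the path joining them. The endpoints of this path are far. By (b), the right neighbors of $\alpha$ carry fewer than $N/4$ labels.

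Since $\alpha$ has a link, its neighbors carry at least $N/2$ labels, so some neighbor is wrong. Choose a wrong neighbor $\beta$ with $t(\beta_2)$ as deep as possible. The link $\alpha\beta$ survived, so the wrong common neighbors $\gamma$ of $\alpha$ and $\beta$ carry more than $N/4$ labels. For each such $\gamma$, our two choices and $(*)$ give
$$t(\alpha_1)\in L(\gamma_1),\qquad t(\beta_2)\in L(\gamma_2).$$
Because $\gamma$ is wrong, the vertices $t(\alpha_1)$ and $t(\beta_2)$ are far. But $H_{t(\alpha_1)}\cap H_{t(\beta_2)}$ contains the label of every such $\gamma$, contradicting (b). ∎

**Lemma 3.** *If branches $A,A'$ hang from the same vertex and $x\in M(A)\cap M(A')$, then some final class labeled $x$ contains a leaf of $A$ and a leaf of $A'$.*

*Proof.* A *representation* of a branch $B$ assigns to each $x\in M(B)$ a final class $C_B(x)$ labeled $x$, in such a way that any two of these classes, equal or not, share a leaf of $B$.

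Suppose that $B$ and $B'$ have representations and hang from vertices at most two edges apart. At most $4N/500$ adjacencies are cut between these vertices, so (c) gives
$$|M(B)\cap M(B')|\ge N-\frac{4N}{500}-\frac{2N}5\ge \frac N2+2 .$$
In the last round, the nodes $(C_B(x),C_{B'}(x))$ for $x\in M(B)\cap M(B')$ form a clique with distinct labels. No link of this clique can be the first of its links to be deleted, so all of them survive. Since the last round changes nothing,
$$C_B(x)=C_{B'}(x)\quad\text{for all }x\in M(B)\cap M(B').\tag{2}$$

We show by induction that every branch $B$ has a representation. For a single leaf, take the classes containing it. Otherwise, by (2), the representations of $B_1,\dots,B_4$ agree wherever two of them are defined. For $x\in M(B)$, let $C_B(x)$ be their common value. Any $x,y\in M(B)$ each lie in at least three of the four sets $M(B_i)$, so some $M(B_i)$ contains both. Their classes then share a leaf of $B_i$, which completes the induction.

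Applying (2) to $A$ and $A'$ proves the lemma. ∎

*Proof of Theorem 1.* We show that the parts in Stage 2 are always the leaf sets of disjoint branches. This holds initially. Suppose it holds with at least four parts remaining. Contracting their branches gives a binary tree, which has a pair of sibling leaves. So some two of the branches hang from the same vertex.

Let $A,B$ be any two of the branches, hanging from $u,w$, and let $S$ be the union of their leaf sets.

If $u=w$, every path from $S$ to another leaf passes through $u$. By Lemma 2, $\partial S\subseteq H_u$. No end lies in two adjacencies of $G_u$, so every conflict is an end of a member of $H_u\setminus G_u$. By (a),
$$\operatorname{conf}(S)<6s<fN/5.$$

If $u\ne w$, take $A',B'$ as in (d). Their leaves lie outside $S$. By Lemma 3, $\partial S$ contains both $M(A)\cap M(A')$ and $M(B)\cap M(B')$. By (d),
$$\operatorname{conf}(S)\ge fN/5.$$

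The algorithm therefore chooses a pair with $u=w$, and $A\cup B\cup\{u\}$ is again a branch. Every join is correct, and the last three branches hang from one vertex. Lemma 1 gives the claimed probability. ∎

## 3 Bounding the number of common adjacencies

We regard the two cuts of an inversion as made one after the other. The following facts hold conditionally on everything generated earlier.

- **(F1)** A cut hits a specified adjacency with probability at most $1/(N-1)$.
- **(F2)** An inversion creates a specified adjacency with probability at most $1/\binom N2$, since it must cut the two adjacencies that currently hold its ends.

*Proof of Theorem 2.* Root the process at $u$ and consider the last $m\le10N$ inversions on the path to $w$, where $m$ is chosen below. Condition on everything before them. Call an adjacency a *survivor* if it is present just before these inversions and none of them cuts it. Every member of $G_u\cap G_w$ is a survivor or is created by one of these inversions.

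By (F2), an inversion creates a member of $G_u$ with probability at most $2/(N-1)\le3/N$. By (1), the probability that at least $s$ of the $m$ inversions do so is at most
$$\binom ms(3/N)^s\le 30^s/s!\le e^{-fN}.$$
Outside this event, they create fewer than $2s\le fN/20$ members of $G_u$.

An inversion avoids a specified set of $N-r$ current adjacencies with probability $\binom r2/\binom N2\le(r/N)^2$. Hence
$$\Pr[\text{there are at least }N-r\text{ survivors}]\le\binom Nr(r/N)^{2m}.\tag{3}$$

If $u,w$ are not far, take $m=r=\lceil fN\rceil\le N/500$. Then (3) is at most $(em/N)^m\le e^{-fN}$. Outside the two exceptional events, $|G_u\cap G_w|\le N-fN+fN/20$, as required.

If they are far, the path carries at least $10N$ inversions. Take $m=10N$ and $r=\lfloor0.9N\rfloor$. Then (3) is at most $2^N(0.9)^{20N}\le e^{-N}$. Outside the two exceptional events, $|G_u\cap G_w|\le N/10+fN/20\le N/5$, which gives both conclusions. ∎

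## 4 Learning Ancestral Adjacencies

### 4.1 Adjacencies recovered by majority

Different adjacencies do not evolve independently. We handle this by running the usual majority recursion on a whole set of adjacencies at once.

*Proof of Theorem 3.* Root the process at $u$ and put $\delta=1/40$. We prove by induction on $B$ that every $Y\subseteq G_u$ satisfies
$$\Pr[Y\cap M(B)=\emptyset]\le\delta^{|Y|}.\tag{4}$$

Call the stems of $B$ and of its children, if any, the *upper edges*. They carry at most $6N/500$ cuts. If $a$ specified adjacencies are all cut there, we can assign to each a different cut that hits it. By (F1) and a union bound over these assignments, this has probability at most
$$\left(\frac{6N}{500(N-1)}\right)^a\le(0.02)^a .$$
This proves (4) when $B$ is a single leaf.

Otherwise, each $x\in Y\setminus M(B)$ has one of seven explanations. Either $x$ is cut on an upper edge, or it is not cut there and is missing from both $M(B_i)$ and $M(B_j)$ for one of the six pairs $i<j$. In the latter case neither $B_i$ nor $B_j$ is a leaf child listed twice, because such a leaf contains $x$. The remaining $B_i$ are disjoint. Given the inversions on the upper edges, they evolve independently, and they hang from vertices whose genomes contain every uncut member of $Y$.

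Fix an explanation for each member of $Y$, with $a$ of the first kind. By induction, the probability that all of them hold is at most $(0.02)^a\delta^{2(|Y|-a)}$. Summing over the choices of explanations gives
$$(0.02+6\delta^2)^{|Y|}\le\delta^{|Y|},$$
which proves (4).

Finally, for nonempty $X$, apply (4) to all its subsets of size $j=\lceil|X|/5\rceil$. The probability in the theorem is at most $\binom{|X|}j\delta^j\le(5e\delta)^j\le e^{-j}$. ∎

### 4.2 Recreated adjacencies

Seen from $v$, an adjacency in $H_v\setminus G_v$ must have been created at least twice, and many times if the filled region around $v$ is large. We count the ways in which this can happen.

*Proof of Theorem 4.* Root the process at $v$. A *witness* is a subtree that has $j\ge2$ leaves, has at most $Kj$ vertices, and contains $v$ as a non-leaf vertex. We claim that each $x\in H_v\setminus G_v$ has a witness such that $x$ is created on every one of its leaf edges.

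The set $\overline V_x$ is obtained from $V_x$ by filling *gaps* one at a time. A gap is a path of at most $K$ edges whose endpoints are in the current set and whose interior is nonempty and disjoint from it. Let $W$ be the component of $\overline V_x\setminus V_x$ containing $v$. Let $Z$ be the set of its neighbors in $V_x$, and put $j=|Z|$.

If the interior of a filled gap intersects $W$, then it lies in $W$ and the endpoints lie in $W\cup Z$. Within $W\cup Z$, the current set starts with $j$ components, and each such filling joins at least two. So the number of these fillings is between $1$ and $j-1$, whence $j\ge2$ and $|W\cup Z|\le Kj$. Every vertex of $W$ is interior to one of these gaps, so the leaves of the subtree $W\cup Z$ are exactly $Z$. Each leaf edge leads from a genome without $x$ to a genome with $x$. This proves the claim.

A subtree with at most $k$ vertices that contains $v$ can be explored from $v$ with at most $3k$ binary decisions, one for each edge examined. So there are at most $c^j$ witnesses with $j$ leaves, where $c=8^K$.

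Now suppose $|H_v\setminus G_v|\ge3s$. For each $x$ in this set, pick an inversion creating $x$ on each leaf edge of its witness, and mark two of the picks. An inversion creates only two adjacencies, so it is picked at most twice. In particular, each $x$ shares a marked inversion with at most two others. We can therefore greedily select $s$ adjacencies whose $2s$ marked inversions are distinct. If their witnesses have $J$ leaves in total, their picks include at least
$$q=\max\{2s,\lceil J/2\rceil\}$$
distinct inversions.

For a given $J$, we take a union bound over:

- the set of $s$ adjacencies, in at most $(2N^2)^s/s!$ ways;
- their numbers of witness leaves and then their witnesses, in at most $2^Jc^J$ ways;
- $q$ of the $J$ pairs consisting of an adjacency and a leaf edge of its witness, in at most $2^J$ ways;
- for each chosen pair, the position of an inversion on that edge, all $q$ inversions being distinct, in at most $(N/500)^q$ ways.

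By (F2), these inversions all create their assigned adjacencies with probability at most $\binom N2^{-q}$. Since $(N/500)/\binom N2\le1/N$,
$$\Pr\big[\,|H_v\setminus G_v|\ge3s\,\big]\le\frac{2^s}{s!}\sum_{J\ge2s}(4c)^JN^{2s-q}.$$
Take $N\ge(8c)^2$. Because $q\ge2s$ and $2q\ge J$, we have $N^{2s-q}\le(8c)^{4s-2q}\le(8c)^{4s-J}$. By (1), the probability is at most
$$\frac{2^s(8c)^{4s}}{s!}\sum_{J\ge1}2^{-J}=\frac{\big(2(8c)^4\big)^s}{s!}\le e^{-fN}.\qquad∎$$

## 5 Discussion

The proof uses a feature of gene order that a fixed alphabet lacks: a genome holds $N$ adjacencies out of about $2N^2$ possible ones. Repeated creation is common in the whole tree but rare near any one vertex. This is why we can allow every short-range misidentification in advance, without following the choices the algorithm makes.

We have not optimized $\tau$ or the running time, and our time bound is larger than the cubic bound of [6]. The proof gives $N_0(f)=2^{O(1/f)}$. This constant does not depend on $n$, so it does not affect the bound $50f^{-1}\ln n$ for fixed $f$ and large $n$. It would matter for small trees, or if $f$ were allowed to shrink with $n$. We do not know whether it can be made polynomial in $1/f$ by an equally short argument.
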